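**UDC 519.85**

Claude

*Autonomous unpublished manuscript*

# Gradient-free federated learning with randomization over an arbitrary convex body, and the exact smoothness of $l_r$-smoothing

**Abstract.** Averaging a non-smooth function over a small $l_1$-ball or $l_2$-ball gives, at equal approximation error, the same order of the Lipschitz constant of the gradient. We ask whether the shape of the body matters at all. The standard estimate, based on the overlap of two translates of the body, predicts a loss of $\sqrt d$ for the cube. We show that the true loss is of order $\sqrt{\ln d}$, and that no isotropic unconditional convex body loses more. We find the exact order of the constant for every $l_r$-ball, $1\le r\le\infty$, in every $l_p$-norm, $1\le p\le2$. For an arbitrary isotropic convex body, the Hessians of all smoothed functions are dominated by one matrix with polylogarithmic mean eigenvalue. Consequently, every convex body, suitably positioned, yields a two-point federated method with optimal oracle complexity and, up to logarithms, the same number of communication rounds as the Euclidean ball.

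**Keywords:** gradient-free methods, randomized smoothing, Steklov averaging, federated learning.

## 1. Introduction

Consider the problem
$$\min_{x\in Q\subseteq\mathbb R^d} f(x):=\mathbb E_\xi f(x,\xi),\tag{1}$$
where $f(\cdot,\xi)$ is convex and Lipschitz, and only its values are observed. A smoothing scheme replaces $f$ by
$$f_\gamma(x)=\mathbb E f(x+\gamma u),\qquad u\text{ uniform on a convex body }D,$$
and applies an accelerated batched method to $f_\gamma$. The number of communication rounds is proportional to $\sqrt{L_{f_\gamma}}$, where $L_{f_\gamma}$ is the Lipschitz constant of $\nabla f_\gamma$.

Alashqar, Gasnikov, Dvinskikh and Lobanov [1] develop this scheme side by side for the Euclidean ball, following [2], and for the $l_1$-ball, following [3]. Two different computations lead to one answer: at approximation error $\varepsilon$, the Euclidean constant is $L_{f_\gamma}=O(\sqrt d\,M_2^2/\varepsilon)$. Is this coincidence a property of these two bodies, or of convex bodies in general?

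The proof in [1] uses the overlap argument of [4] and [5, Lemma 11]. It bounds the change of $\nabla f_\gamma$ by the volume of the symmetric difference of two translates of $\gamma D$. As far as we know, this is the best available estimate for general bodies, and it suggests that the shape matters a great deal. For the cube, the classical Steklov kernel [6, 7], it gives only $L_{f_\gamma}=O(dM_2^2/\varepsilon)$; see also [8]. Later work has shown that the order $\sqrt d$ is essentially necessary for efficient smoothing of Lipschitz functions [9], and has refined the ball estimate on smaller function classes [10]. These results do not determine the constant for other bodies.

The overlap argument treats $\nabla f$ as an arbitrary bounded vector field. We use the fact that it is a gradient, and the polynomial loss disappears.

## 2. Main contribution and structure

- We prove that every isotropic unconditional body smooths as well as the Euclidean ball, up to a factor $O(\sqrt{\ln d})$.
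- We determine $L_{f_\gamma}$ up to absolute constants for all $l_r$-randomizations. For the cube, the known factor $d^{1-1/p}$ becomes $\sqrt{\ln d}$ when $p=2$, and is bounded in $d$ for each $p<2$. The lower bounds are attained on convex functions.
- For arbitrary convex bodies we construct a Hessian majorant that depends on neither the function nor the point. An example shows that its trace bound cannot be replaced by a comparable bound on each eigenvalue.
- We derive a two-point federated method for every convex body.

Section 3 states the results on smoothing, and Section 4 applies them to federated learning. Section 5 contains the proofs. The convergence estimate is proved in the Appendix.

## 3. Smoothing schemes

### 3.1. Notation and assumptions

Throughout, $d\ge2$, $p\in[1,2]$ and $1/p+1/q=1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The unit $l_r$-ball is $B_r^d$, and $G$ is a standard Gaussian vector. Put
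$$\Theta_p(t)=\min\Big\{\ln(2t),\ \frac1{2-p}\Big\},\qquad \frac10=\infty .$$

For a convex body $D$, let $|D|$ be its volume, $\nu$ its outer unit normal, and $\mu$ the surface measure on $\partial D$ divided by $|D|$. The body is *isotropic* if $\mathbb Eu=0$ and $\mathbb Euu^\top=\mathrm{Id}$. Every convex body has an isotropic affine image. If $0$ is interior to $D$, then $\|\cdot\|_D$ is its gauge and $\ell(D)=(\mathbb E\|G\|_D^2)^{1/2}$.

The body is *unconditional* if it is invariant under sign changes of the coordinates. In that case let $b_i$ be the density of $u_i$ at zero, and $b=\max_ib_i$. Coordinate projections of such a body coincide with its coordinate sections, so
$$\int|\nu_i|\,d\mu=2b_i.\tag{2}$$

Let $\Lambda_p(D)$ be the least constant such that
$$\|\nabla f_\gamma(y)-\nabla f_\gamma(x)\|_q\le\Lambda_p(D)\,\frac M\gamma\,\|y-x\|_p$$
for every $f:\mathbb R^d\to\mathbb R$ that is $M$-Lipschitz in the $l_p$-norm. Let $\Lambda_p^{\rm c}(D)$ be the same constant for convex $f$. The overlap estimate reads
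$$\Lambda_p(D)\le\max_{\|h\|_p=1}\int|\langle\nu,h\rangle|\,d\mu.\tag{3}$$
For the cube $B_\infty^d$ the integral equals $\|h\|_1$, so the right side is $d^{1-1/p}$.

The following assumption is needed only in Sections 3.3 and 4.

**Assumption 1.** The set $Q$ is convex and compact. Each $f(\cdot,\xi)$ is convex and $M_2(\xi)$-Lipschitz on $\mathbb R^d$ in the $l_2$-norm, with $\mathbb EM_2^2(\xi)\le M_2^2$. One oracle call returns exact values at two points for the same fresh sample $\xi$.

### 3.2. Smooth approximation

**Theorem 1.** *For every unconditional convex body $D$,*
$$2b\le\Lambda_p^{\rm c}(D)\le\Lambda_p(D)\le10\,b\Big(1+\sqrt{\Theta_p(d)}\Big).$$

A log-concave density of variance one is bounded by one. Hence $\Lambda_2(D)\le C\sqrt{\ln d}$ for all isotropic unconditional bodies. The next theorem shows that the logarithm is necessary.

**Theorem 2.** *For all $r\in[1,\infty]$ and $p\in[1,2]$,*
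$$\Lambda_p^{\rm c}(B_r^d)\asymp\Lambda_p(B_r^d)\asymp d^{1/r}\sqrt{\Theta_p(\min\{r,d\})}.$$
*In particular, $\Lambda_2(B_\infty^d)\asymp\sqrt{\ln d}$.*

For $p=2$ and approximation error $\varepsilon$, the orders compare as follows.

| | $l_1$- or $l_2$-ball [1] | Cube, estimate (3) | Cube, this paper |
|---|---|---|---|
| $L_{f_\gamma}$, in units of $M_2^2/\varepsilon$ | $\sqrt d$ | $d$ | $\sqrt{d\ln d}$ (sharp) |
| Rounds, in units of $M_2R/\varepsilon$ | $d^{1/4}$ | $d^{1/2}$ | $(d\ln d)^{1/4}$ |

**Remark 1.** For the $l_1$-ball, $b=d/2$. The integral in (3) equals $d\,\mathbb E|\sum_i\zeta_ih_i|\le d\|h\|_2$, where the $\zeta_i$ are independent uniform signs. Thus $\Lambda_p^{\rm c}(B_1^d)=\Lambda_p(B_1^d)=d$ exactly. The value $d/2$ in [1, Lemma 1] should therefore be doubled, which changes none of the orders there.

We now drop all symmetry assumptions.

**Theorem 3.**

*i) Let $0$ be interior to a convex body $D$. There is a positive definite matrix $\mathcal J$, depending only on $D$, with*
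$$\operatorname{tr}\mathcal J\le C\,\ell(D)\,d\ln^{3/2}d,$$
*such that for every $f$ that is $M_2$-Lipschitz in the $l_2$-norm, and all $x,h$,*
$$|f_\gamma(x+h)-f_\gamma(x)-\langle\nabla f_\gamma(x),h\rangle|\le\frac{M_2}{2\gamma}\langle\mathcal Jh,h\rangle.$$

*ii) If $D$ is isotropic, then $\operatorname{tr}\mathcal J\le Cd\ln^{5/2}d$.*

*iii) For every odd $d\ge7$ there is an isotropic convex body with $\Lambda_2^{\rm c}(D)\ge c\sqrt d$.*

**Remark 2.** The upper bounds in Theorems 1–3 do not require convexity of $f$. They therefore apply to the convex–concave functions considered in [1].

### 3.3. Randomization with two-point feedback

The variance bounds in [1] rely on concentration inequalities for the $l_1$- and $l_2$-spheres. For a general body we use a chord instead. Draw $u$ uniformly from $D$ and $i$ uniformly from $\{1,\dots,d\}$. Let $[u^-,u^+]$ be the chord of $D$ through $u$ parallel to $e_i$, and set
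$$g(x)=d\,\frac{f(x+\gamma u^+,\xi)-f(x+\gamma u^-,\xi)}{\gamma\,(u_i^+-u_i^-)}\,e_i.\tag{4}$$
For the cube this is a randomly chosen coordinate of Gupal's estimator [6]. A related Gaussian construction appears in [11].

**Lemma 1.** *Under Assumption 1, $\mathbb Eg(x)=\nabla f_\gamma(x)$ and $\mathbb E\|g(x)\|_2^2\le dM_2^2$ for every convex body $D$.*

*Proof.* Given $i$, $\xi$ and the chord, $u$ is uniform on the chord. So the quotient in (4) is the conditional mean of $\partial_if(x+\gamma u,\xi)$. This gives unbiasedness. Jensen's inequality gives $\mathbb E\|g\|_2^2\le d\sum_i\mathbb E(\partial_if(x+\gamma u,\xi))^2\le dM_2^2$. ∎

## 4. Federated learning

As in [1], $B$ machines make $K$ oracle calls each in every one of $N$ rounds, so that $T=NKB$ calls are made in total. In Minibatch Accelerated SGD, the $KB$ estimators of a round are computed at one point and averaged. One step of Lan's accelerated method [12] follows. Let $R\ge\|x^0-x_*\|_2$, where $x_*$ solves (1).

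**Theorem 4.** *Let Assumption 1 hold, let $D$ be isotropic, and let $\varepsilon\le M_2R$ and $\gamma=\varepsilon/(2\sqrt dM_2)$. Minibatch Accelerated SGD with estimator (4) attains $\mathbb Ef(x^N)-f(x_*)\le\varepsilon$ with*
$$KB=\Big\lceil\frac{144\,dM_2^2R^2}{N\varepsilon^2}\Big\rceil,\qquad T=O\Big(\frac{dM_2^2R^2}{\varepsilon^2}\Big),\qquad N=O\Big(\chi\,\frac{d^{1/4}M_2R}{\varepsilon}\Big),$$
*where*

*i) $\chi=\ln^{1/4}(2\min\{r,d\})$ if $D$ is a multiple of $B_r^d$;*

*ii) $\chi=\ln^{1/4}d$ if $D$ is unconditional;*

*iii) $\chi=\ln^{5/4}d$ for arbitrary $D$. In this case the body is rotated once at random, and the method uses a fixed preconditioner determined by the rotated body.*

The order of $T$ is optimal for two-point feedback [13]. The theorem extends the round bound of [1] to all bodies. It does not claim that this bound is optimal among all algorithms; compare [14].

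**Remark 3.** The shape does matter under adversarial noise. Adding $\delta$ with $|\delta|\le\Delta$ to the oracle biases (4) by $\gamma^{-1}\int\delta(x+\gamma v)\nu(v)\,d\mu(v)$. The largest possible bias in direction $h$ is therefore $\Delta\gamma^{-1}\int|\langle\nu,h\rangle|\,d\mu$. Thus the quantity in (3) is exactly the sensitivity to noise, although it can greatly overestimate $L_{f_\gamma}$.

## 5. Proofs

Three known ideas are used. The first is decomposition by coordinate parity, familiar from the study of unconditional bodies [15]. The second is a planar logarithmic estimate of Brezis–Gallouet type [16]. The third is conditioning on a Gaussian observation, a form of Eldan's stochastic localization [17, 18].

### 5.1. Preliminary reductions

Mollification preserves Lipschitz constants and commutes with smoothing. By scaling and translation, it suffices for the upper bounds to estimate
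$$H=\mathbb E\nabla^2f(u),\qquad f\in C^\infty,\quad\|\nabla f\|_q\le1.$$

For the lower bounds, write $\delta_h^2f(x)=f(x+h)+f(x-h)-2f(x)$. If $f$ is convex and $M$-Lipschitz in the $l_p$-norm, then $\delta^2_hf\ge0$ and
$$\mathbb E\,\delta_{th}^2f(u)\le\Lambda_p^{\rm c}(D)\,Mt^2\|h\|_p^2.\tag{5}$$
For convex $F\ge0$, put $F^{[M]}(x)=\inf_y\{F(y)+M\|x-y\|_2\}$. This function is convex and $M$-Lipschitz in the $l_2$-norm, hence in the $l_p$-norm. It equals $F$ wherever $F$ has a subgradient of Euclidean norm at most $M$.

### 5.2. Proof of Theorem 1

The function $f(x)=|x_i|$ gives $\Lambda_p^{\rm c}\ge2b_i$. The divergence theorem and (2) give $|H_{ij}|\le2b$ for all $i,j$. This settles the case $p=1$, so let $p>1$. For an array indexed by ordered pairs $i\ne j$, the symbol $\|\cdot\|_q$ denotes its entrywise norm.

**Step 1: parity.** Let $\zeta$ be uniform on $\{-1,1\}^d$, and let $\zeta x$ be the coordinatewise product. For $i\ne j$ put
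$$f_{ij}(x)=\mathbb E_\zeta[\zeta_i\zeta_jf(\zeta x)],\qquad W_{ij}=|\partial_if_{ij}|+|\partial_jf_{ij}|.$$
The function $f_{ij}$ is odd in $x_i$ and in $x_j$. Since $D$ is unconditional, $H_{ij}=\mathbb E\,\partial_i\partial_jf_{ij}(u)$.

We have $\partial_jf_{ij}(x)=\mathbb E_\zeta[\zeta_i(\partial_jf)(\zeta x)]$. Bessel's inequality and $q\ge2$ give
$$\sum_{i:\,i\ne j}|\partial_jf_{ij}(x)|^q\le\big(\mathbb E_\zeta|(\partial_jf)(\zeta x)|^2\big)^{q/2}\le\mathbb E_\zeta|(\partial_jf)(\zeta x)|^q.$$
Summing over $j$ and using the triangle inequality, we obtain
$$\|W(x)\|_q\le2\quad\text{for all }x.\tag{6}$$

**Step 2: reduction to one point in each planar section.** Fix $i\ne j$ and write $x=(s,t,y)$, with $s=x_i$ and $t=x_j$. Let $D'$ be the projection of $D$ onto the $y$-coordinates (a point of measure one if $d=2$). Let
$$S_y=\{(s,t):s,t\ge0,\ (s,t,y)\in D\}.$$
For a fixed $\lambda\ge1$, choose measurably a maximizer $z(y)$ of $\lambda s+t$ on $S_y$, and put
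$$P_{ij}=\frac4{|D|}\int_{D'}f_{ij}(z(y),y)\,dy.$$

**Lemma 2.** *If $\|h\|_p=\|h'\|_p=1$, then*
$$\Big|\sum_{i,j}H_{ij}h_ih_j'-\sum_{i\ne j}P_{ij}h_ih_j'\Big|\le(2+4\sqrt\lambda)\,b.$$

*Proof.* The set $S_y$ is the disjoint union of the rectangle $[0,z_1]\times[0,z_2]$ and the two caps $\{t>z_2\}$ and $\{s>z_1\}$. The function $f_{ij}$ vanishes on both axes. Hence the integral of $\partial_s\partial_tf_{ij}$ over the rectangle equals $f_{ij}(z,y)$.

On the cap $\{t>z_2\}$, integrate first in $s$. This leaves $\partial_jf_{ij}$ at a boundary point $(s,t,y)$, integrated against $dt\,dy=|D|\,\nu_i\,d\mu$. At almost every such point $\nu_i,\nu_j\ge0$. Convexity and the choice of $z$ give
$$\nu_i(z_1-s)\le\nu_j(t-z_2),\qquad0<t-z_2\le\lambda(z_1-s).$$
Thus $\nu_i\le\lambda\nu_j$, and so $\nu_i\le\sqrt{\lambda\nu_i\nu_j}$. On the other cap, integrate first in $t$; the same argument gives $\nu_j\le\nu_i$. Adding the four quadrants yields
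$$|H_{ij}-P_{ij}|\le\sqrt\lambda\int\sqrt{|\nu_i\nu_j|}\;W_{ij}\,d\mu.$$

By Hölder's inequality, (6), and the concavity of $t^{p/2}$,
$$\sum_{i\ne j}|h_ih_j'|\sqrt{|\nu_i\nu_j|}\,W_{ij}\le2\Big(\sum_i|h_i|^p|\nu_i|\Big)^{1/2}\Big(\sum_j|h_j'|^p|\nu_j|\Big)^{1/2}.$$
By Cauchy–Schwarz and (2), the integral of the right side is at most $4b$. The diagonal contributes at most $2b\|h\|_2\|h'\|_2\le2b$. ∎

**Step 3: the value at that point.** Take $\lambda=1$ and put $a=a(y)=\min\{z_1,z_2\}$. If $a=0$, then $f_{ij}(z,y)=0$. Otherwise suppose $a=z_1$, the other case being symmetric. The segments
$$w(\tau,\omega)=(z_1-\tau a,\ z_2-\tau\omega a),\qquad\tau,\omega\in[0,1],$$
lie in $S_y$ and join $z$ to the axis $s=0$. Therefore
$$|f_{ij}(z,y)|\le a\int_0^1\!\!\int_0^1W_{ij}(w(\tau,\omega),y)\,d\tau\,d\omega.$$
For $\tau>0$ the map $w$ is injective, with Jacobian $a^2\tau$. Use $W_{ij}\le2$ for $\tau\le1/d$, and Hölder's inequality for $\tau>1/d$:
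$$|f_{ij}(z,y)|\le\frac{2a}d+a^{1-2/q}I^{1/p}\Big(\int_{S_y}W_{ij}^q\Big)^{1/q},\qquad I=\int_{1/d}^1\tau^{1-p}d\tau\le\Theta_p(d).\tag{7}$$

**Step 4: integration over the sections.** We claim that
$$\frac4{|D|}\int_{D'}a\,dy\le2b,\qquad\frac{4|D'|}{|D|}\le16b^2,\qquad\frac4{|D|}\int_{D'}a^{2-p}dy\le(4b)^p.\tag{8}$$
The first inequality holds because $[-a,a]\times\{0\}\times\{y\}\subset D$.

For the second, let $\rho$ be the density of $(u_i,u_j)$. It is log-concave and even in each variable, so
$$\rho(0,0)\rho(s,t)\le\sqrt{\rho(0,0)\rho(s,0)}\,\sqrt{\rho(0,0)\rho(0,t)}\le\rho(s/2,0)\,\rho(0,t/2).$$
Integration gives $|D'|/|D|=\rho(0,0)\le4b_ib_j$. The third inequality follows from the first two by Hölder's inequality.

Now integrate (7) in $y$. Hölder's inequality, the identity $p(1-2/q)=2-p$, and (8) give
$$|P_{ij}|\le\frac{4b}d+4bI^{1/p}\big(\mathbb EW_{ij}^q(u)\big)^{1/q}.$$
By (6) and $q\ge2$, we get $\|P\|_q\le4b+8bI^{1/p}$. Any $I\le1/(2-p)$ satisfies
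$$I^{1/p}\le(2-p)^{-(2-p)/2}\sqrt I\le\tfrac54\sqrt I.\tag{9}$$
Finally, $|\sum_{i\ne j}P_{ij}h_ih_j'|\le\|P\|_q$, so Lemma 2 gives $\Lambda_p(D)\le10b+10b\sqrt I$. ∎

### 5.3. Proof of Theorem 2

We use the formula $|B_r^d|=(2\Gamma(1+1/r))^d/\Gamma(1+d/r)$, together with the bounds $\frac12\le\Gamma(1+1/r)\le1$ and $\ln(x-1)\le(\ln\Gamma)'(x)\le\ln x$ for $x>1$.

**Upper bound.** These facts give $b\le(1+d/r)^{1/r}\le2d^{1/r}$. Theorem 1 therefore suffices if $r\ge d$ or $p=1$. In the remaining case we average the point $z$ over an arc.

Write $S_y=\{s,t\ge0:s^r+t^r\le2a^r\}$ with $a=a(y)$. Since $(a,a)\in S_y$, the inequalities (8) still hold. For $\omega\in[0,1]$ put
$$t_\omega=1-\frac\omega{2r},\qquad s_\omega=(2-t_\omega^r)^{1/r},\qquad z_\omega=a(s_\omega,t_\omega).$$
Then $t_\omega^r\ge1/2$, and $s_\omega\in[1,3/2]$ increases in $\omega$. The point $z_\omega$ maximizes $\lambda s+t$ for $\lambda=(s_\omega/t_\omega)^{r-1}\in[1,3]$. Averaging Lemma 2 over $\omega$ gives $|\langle Hh,h'\rangle|\le9b+\|\bar P\|_q$, where $\bar P$ is the average of the corresponding arrays $P$.

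Join $z_\omega$ to the axis $s=0$, inside $S_y$, by the segments
$$w(\tau,\omega)=a\big((1-\tau)s_\omega,\ t_\omega-\tau\omega/2\big).$$
This map is injective. Indeed, when its first coordinate is fixed, $\tau$ is nondecreasing in $\omega$, so its second coordinate strictly decreases. Its Jacobian is
$$\frac{a^2}2\big[s_\omega(\tau+1/r)+\omega(1-\tau)s_\omega'\big]\ge\frac{a^2}2(\tau+1/r).$$
Hölder's inequality now applies on the whole square:
$$\int_0^1|f_{ij}(z_\omega,y)|\,d\omega\le3a^{1-2/q}I_r^{1/p}\Big(\int_{S_y}W_{ij}^q\Big)^{1/q},$$
where
$$I_r=\int_0^1(\tau+1/r)^{1-p}d\tau\le\min\Big\{2\ln(1+r),\frac1{2-p}\Big\}.$$
As in Step 4, (6), (8) and (9) give $\|\bar P\|_q\le30b\sqrt{I_r}$. In all cases, then,
$$\Lambda_p(B_r^d)\le Cb\sqrt{\Theta_p(\min\{r,d\})}.\tag{10}$$

**Lower bound.** We use one convex term for each scale of distance to the boundary of a cube. The curvatures of these terms add, while their gradients are nearly orthogonal.

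**Lemma 3.** *Let $n\ge1$ and let $v$ be uniform on $[0,1]^n$. There are a convex function $f$, $1$-Lipschitz in the $l_2$-norm, and a Euclidean unit vector $h$ such that*
$$\liminf_{t\to0}t^{-2}\,\mathbb E\,\delta_{th}^2f(v)\ge c\sqrt{\ln(2n)}.$$

*Proof.* For $n<64$ take $f(x)=|x_1-1/2|$ and $h=e_1$. Otherwise let $m=\lfloor\log_4(n/16)\rfloor$, $s_k=4^{-k}$ and $h=n^{-1/2}(1,\dots,1)$. Define
$$g_k(x)=\frac{\sum_i(s_k-x_i)_+-ns_k^2/2}{\sqrt{ns_k^3}},\qquad F(x)=\sum_{k=1}^ms_k\,\varphi(g_k(x)),\qquad\varphi(t)=\ln(1+e^t).$$
The function $F$ is convex and nonnegative. Also $0<\varphi'<1$, and $\varphi''\ge1/6$ on $[-1,1]$.

Let $n_k(x)=\#\{i:x_i<s_k\}$. Let $\Omega$ be the set of $x$ such that no coordinate equals any $s_k$, and $ns_k/2\le n_k(x)\le2ns_k$ for all $k\le m$. This set is open, and the $g_k$ are locally affine on it. Chebyshev's inequality gives
$$\mathbb P(v\notin\Omega)\le\sum_{k\le m}\frac4{ns_k}\le\frac13,\qquad\mathbb P(|g_k(v)|>1)\le\frac13.$$

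On $\Omega$ we have $|\partial_iF|\le n^{-1/2}\sum_k2^k\mathbf 1\{x_i<s_k\}$. This sum is at most twice its largest term, so
$$\|\nabla F\|_2^2\le\frac4n\sum_k4^kn_k\le8m.$$
Hence $F^{[3\sqrt m]}=F$ on $\Omega$. On the same set,
$$\partial_h^2F=\sum_k\varphi''(g_k)\frac{n_k^2}{n^2s_k^2}\ge\frac1{24}\sum_k\mathbf 1\{|g_k|\le1\}.$$
Thus $\mathbb E[\mathbf 1_\Omega\,\partial_h^2F(v)]\ge m/72$. Second differences of a convex function are nonnegative, so Fatou's lemma applies to $f=F^{[3\sqrt m]}/(3\sqrt m)$. It gives the lower bound $\sqrt m/216$. ∎

Now put $n=\lfloor\min\{\sqrt r,\ d/2,\ e^{1/(2-p)}\}\rfloor\ge1$ and $\alpha=d^{-1/r}$. For finite $r$, the density of $(u_1,\dots,u_n)$ at $x\in[-\alpha,\alpha]^n$ is
$$\frac{|B_r^{d-n}|}{|B_r^d|}(1-\|x\|_r^r)^{(d-n)/r}\ge2^{-n}\Big(\frac d{2r}\Big)^{n/r}e^{-n/r}=\frac{(2er)^{-n/r}}{(2\alpha)^n}\ge\frac{e^{-2}}{(2\alpha)^n}.$$
Here we used $(1-n/d)^{d-n}\ge e^{-n}$ and $\ln(2er)\le2\sqrt r$. The final bound is trivial for $r=\infty$.

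So this marginal dominates $e^{-2}$ times the uniform law on $[-\alpha,\alpha]^n$. Rescale the function of Lemma 3 to that cube, keeping its Lipschitz constant, and regard it as a function on $\mathbb R^d$. Its second differences are nonnegative, and $\|h\|_p^2\le n^{2/p-1}\le e$. Hence (5) gives
$$\Lambda_p^{\rm c}(B_r^d)\ge c\,d^{1/r}\sqrt{\ln(2n)}.$$
Since $\ln(2n)\asymp\Theta_p(\min\{r,d\})$, the theorem follows. ∎

### 5.4. Proof of Theorem 3

**Part i).** By scaling, assume $\ell(D)=1$. If $D\subset\{x:\langle x,e\rangle\le a\}$ for a unit vector $e$, then $\|G\|_D\ge\langle G,e\rangle_+/a$, which forces $a\ge1/\sqrt2$. Thus $B_2^d\subset\sqrt2D$.

Let $\rho_s$ be the density of $Y_s=u+sG$. Define the Fisher information matrix and the surface matrix by
$$J_s=\int\frac{\nabla\rho_s\nabla\rho_s^\top}{\rho_s},\qquad S=\int\nu\nu^\top d\mu.$$
Since $\int\langle x,\nu\rangle\,d\mu=d$ and $\langle x,\nu\rangle\ge1/\sqrt2$, we have $\operatorname{tr}S\le\sqrt2d$.

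**Lemma 4.** *For all $s>0$, $\operatorname{tr}J_s\le6d/s$.*

*Proof.* Let $\mathrm{Ent}$ denote differential entropy. De Bruijn's identity and the monotonicity of Fisher information under convolution give
$$\tfrac12s^2\operatorname{tr}J_s\le\mathrm{Ent}(Y_s)-\ln|D|.$$
For $\lambda\ge2d$, the function $\exp(-\lambda(\|y\|_D-1)_+)$ has integral
$$|D|\int_0^\infty\lambda e^{-\lambda t}(1+t)^d\,dt\le\frac{|D|}{1-d/\lambda}\le|D|e^{2d/\lambda}.$$
Nonnegativity of relative entropy therefore gives
$$\mathrm{Ent}(Y_s)-\ln|D|\le2d/\lambda+\lambda\,\mathbb E(\|Y_s\|_D-1)_+.$$
We have $\|Y_s\|_D\le\|u\|_D+s\|G\|_D$ and $\mathbb P(1-\|u\|_D\le t)\le d\cdot t$. So the last expectation is at most $\min\{s,ds^2/2\}$. With $\lambda=2\max\{d,1/s\}$, the right side is at most $3ds$. ∎

**Lemma 5.** *For every smooth $g$ and Euclidean unit vector $h$,*
$$|\mathbb E\,\partial_h^2g(u)|\le\langle Sh,h\rangle\max_D\|\nabla g\|_2+2d^2\max_D|g|.$$

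*Proof.* Suppose first that $\partial D$ is smooth. Let $\mathrm{II}\succeq0$ be its second fundamental form, $\kappa=\operatorname{tr}\mathrm{II}$, and $h_\top=h-\langle\nu,h\rangle\nu$. The divergence theorem, followed by integration by parts on $\partial D$, gives
$$\mathbb E\,\partial_h^2g(u)=\int\langle\nu,h\rangle^2\partial_\nu g\,d\mu+\int g\,\big(\kappa\langle\nu,h\rangle^2-\mathrm{II}(h_\top,h_\top)\big)\,d\mu.$$
The last bracket has absolute value at most $\kappa$. By Steiner's formula and monotonicity of mixed volumes [19],
$$\int\kappa\,d\mu=\frac{d(d-1)V(D,\dots,D,B_2^d,B_2^d)}{|D|}\le2d^2.$$
Only the inclusion $B_2^d\subset\sqrt2D$ was used. The general case follows by approximation from outside, since surface area measures are weakly continuous [19]. ∎

Fix a smooth $1$-Lipschitz $f$ and a unit vector $h$. Put
$$\varphi_s(y)=\mathbb E[f(u)\mid Y_s=y],\qquad\Phi(s)=\int\varphi_s\,\partial_h^2\rho_s.$$
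The conditional density of $u$ is proportional to $\mathbf 1_D(x)e^{-\|x-y\|_2^2/(2s^2)}$. By Caffarelli's theorem [20], this law is a $1$-Lipschitz image of $N(0,s^2\mathrm{Id})$. Under it, every $1$-Lipschitz function has variance at most $s^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2s^2)}$.

Since $\nabla\varphi_s(y)=s^{-2}\operatorname{Cov}(f(u),u\mid Y_s=y)$, the function $\varphi_s$ is $1$-Lipschitz. In particular,
$$|\Phi(1)|\le\int|\partial_h\rho_1|\le1.\tag{11}$$

*Small scales.* For $x\in D$ we have $|\varphi_s(x)-f(x)|\le s\sqrt d$. Indeed, restricting $N(x,s^2\mathrm{Id})$ to $D$ truncates each ray from $x$, which decreases the mean distance to $x$.

Hence the smooth $1$-Lipschitz function $\tilde f(x)=\mathbb E\varphi_s(x+sG)$ satisfies $|f-\tilde f|\le2s\sqrt d$ on $D$. Also $\mathbb E\,\partial_h^2\tilde f(u)=\Phi(s)$. Apply Lemma 5 to $f-\tilde f$ with $s=2^{-m}$ and $m=\lceil3\log_2d\rceil$:
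$$|\langle Hh,h\rangle-\Phi(2^{-m})|\le2\langle Sh,h\rangle+4.\tag{12}$$

*One dyadic step.* Let $Z=(\partial_h^2\rho_s/\rho_s)(Y_s)$, and let $G'$ be an independent copy of $G$. The density $\rho_{2s}$ is the convolution of $\rho_s$ with $N(0,3s^2\mathrm{Id})$, so
$$\Phi(s)-\Phi(2s)=\mathbb E[VZ],\qquad V=f(u)-\varphi_{2s}(Y_s+\sqrt3\,sG').$$
The pair $(u,\,Y_s+\sqrt3sG')$ has the law of $(u,Y_{2s})$. Hence $\mathbb P(|V|>t)\le2e^{-t^2/(8s^2)}$. For $t_0=8s\sqrt{\ln d}$, integration of this tail gives $\mathbb E(|V|-t_0)_+^2\le16s^2d^{-8}$.

We need two bounds on $Z$. Write
$$\partial_h^2\rho_s/\rho_s=(\partial_h\ln\rho_s)^2-(-\partial_h^2\ln\rho_s).$$
Both terms are nonnegative, because $\rho_s$ is log-concave, and both have mean $\langle J_sh,h\rangle$. Thus $\mathbb E|Z|\le2\langle J_sh,h\rangle$. Also $Z=s^{-2}\mathbb E[\langle G,h\rangle^2-1\mid Y_s]$, so $\mathbb EZ^2\le2s^{-4}$.

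Using $|V|\le t_0+(|V|-t_0)_+$ and Cauchy–Schwarz, we obtain
$$|\Phi(s)-\Phi(2s)|\le16s\sqrt{\ln d}\,\langle J_sh,h\rangle+\frac6{sd^4}.\tag{13}$$

Sum (13) over $s=2^{-1},\dots,2^{-m}$. The last terms add up to at most $24/d\le12$. Together with (11) and (12), this gives $|\langle Hh,h\rangle|\le\langle\mathcal Jh,h\rangle$ for
$$\mathcal J=17\,\mathrm{Id}+2S+16\sqrt{\ln d}\sum_{k=1}^m2^{-k}J_{2^{-k}}.$$
By Lemma 4, $\operatorname{tr}\mathcal J\le20d+96\,md\sqrt{\ln d}\le Cd\ln^{3/2}d$.

**Part ii).** Bizeul and Klartag [21, Theorem 1.5 and Corollary 1.6] prove that $\mathbb E\|G\|\le C\ln d\;\mathbb E\|X\|$ for every gauge $\|\cdot\|$ and every isotropic log-concave vector $X$ in $\mathbb R^d$. Taking $X=u$ gives $\mathbb E\|G\|_D\le C\ln d$. An isotropic body contains $B_2^d$, so its gauge is $1$-Lipschitz and $\operatorname{Var}\|G\|_D\le1$. Hence $\ell(D)\le C\ln d$.

**Part iii).** Let $d=2n+1$ with $n\ge3$, and consider the convex body
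$$D_0=\{(t,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n:\ \|y\|_2^2\le n+\sqrt n\,t,\ \ \|z\|_2^2\le n-\sqrt n\,t\}.$$
The coordinate $t$ has density proportional to $(1-t^2/n)_+^{n/2}$. The body is centered and its covariance is diagonal, with entries $n/(n+3)$ for $t$ and $n/(n+2)$ for the other coordinates. These lie in $[1/2,1]$, so the isotropic rescaling $D$ satisfies $\Lambda_2^{\rm c}(D)\ge\Lambda_2^{\rm c}(D_0)/2$.

Put $X=\sqrt n+t-\|y\|_2^2/\sqrt n$ and $F=(-X)_+$. The function $F$ is convex and vanishes on $D_0$. It coincides with $f=F^{[3]}$ on $\{\|y\|_2^2\le2n\}$. Under the uniform law on $D_0$, for $x\ge0$,
$$\mathbb P(X>x\mid t)=\Big(1-\frac x{\sqrt n+t}\Big)_+^{n/2}\le e^{-x\sqrt n/4}.$$
Hence, as $\tau\downarrow0$,
$$\mathbb E\,\delta_{\tau e_1}^2f(u)=\mathbb E(\tau-X)_+\ge\int_0^\tau\big(1-e^{-x\sqrt n/4}\big)dx=\frac{\sqrt n}8\tau^2+o(\tau^2).$$
By (5), $\Lambda_2^{\rm c}(D_0)\ge\sqrt n/24$. ∎

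## 6. Conclusion

The agreement between the $l_1$- and $l_2$-smoothing constants in [1] reflects a general fact. Among isotropic unconditional bodies, the shape costs at most a factor of order $\sqrt{\ln d}$, and the cube attains this order. For other isotropic bodies some directions can be much worse. One preconditioner and a random rotation compensate for them, at a polylogarithmic cost in rounds. We have not determined the optimal power of the logarithm in Theorem 3, nor whether a different affine position of the body can always replace the preconditioner.

## Appendix. Proof of Theorem 4

Isotropy and convexity give $f\le f_\gamma\le f+\gamma\sqrt dM_2=f+\varepsilon/2$. It therefore suffices to prove $\mathbb E[f_\gamma(x^N)-f_\gamma(x_*)]\le\varepsilon/2$.

**Choice of norm.** In cases i) and ii), take $A=\mathrm{Id}$ and $L=\Lambda_2(D)M_2/\gamma$. In case iii), replace $D$ by $UD$, where $U$ is a uniformly random orthogonal matrix, and take
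$$A=\mathrm{Id}+\frac{d\,U\mathcal JU^\top}{\operatorname{tr}\mathcal J},\qquad L=\frac{M_2\operatorname{tr}\mathcal J}{d\gamma}.$$
Write $\|h\|_A^2=\langle Ah,h\rangle$. In all three cases,
$$f_\gamma(x+h)\le f_\gamma(x)+\langle\nabla f_\gamma(x),h\rangle+\frac L2\|h\|_A^2,\qquad\mathbb E\|x^0-x_*\|_A^2\le2R^2.$$
Moreover, $L\le C\chi^2\sqrt dM_2^2/\varepsilon$. This follows from (10) and Theorem 1, both with $b\le1$, and from Theorem 3, respectively.

Since $A\succeq\mathrm{Id}$, Lemma 1 shows that an average of $KB$ independent estimators (4) has variance at most $\sigma^2=dM_2^2/(KB)$ in the dual norm.

**The accelerated method.** We recall the argument of [12], because we need it for the comparison point $x_*$, which does not depend on $U$. Let $0<\eta\le1/(4L)$, $a_k=\eta k$, $w_k=\eta k(k+1)/2$ and $z^0=x^0\in Q$. The iterations are
$$y^k=\frac{w_{k-1}x^{k-1}+a_kz^{k-1}}{w_k},\qquad z^k=\arg\min_{z\in Q}\Big\{a_k\langle g^k,z\rangle+\tfrac12\|z-z^{k-1}\|_A^2\Big\},\qquad x^k=\frac{w_{k-1}x^{k-1}+a_kz^k}{w_k},$$
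where $g^k$ is the averaged estimator at $y^k$.

Smoothness, convexity and $La_k^2/w_k\le1/2$ give
$$w_kf_\gamma(x^k)\le w_{k-1}f_\gamma(x^{k-1})+a_k\big[f_\gamma(y^k)+\langle\nabla f_\gamma(y^k),z^k-y^k\rangle\big]+\tfrac14\|z^k-z^{k-1}\|_A^2.$$
Put $v^k=g^k-\nabla f_\gamma(y^k)$ and $E_k=w_k(f_\gamma(x^k)-f_\gamma(x_*))+\frac12\|z^k-x_*\|_A^2$. The optimality condition for $z^k$, convexity and Young's inequality yield
$$E_k\le E_{k-1}+a_k\langle v^k,x_*-z^{k-1}\rangle+a_k^2\|v^k\|_{A^{-1}}^2.$$
The middle term has mean zero. Summing over $k$ and taking expectations, including over $U$, we get
$$\mathbb E[f_\gamma(x^N)-f_\gamma(x_*)]\le\frac{2R^2}{\eta N^2}+\eta N\sigma^2.$$

With $\eta=\min\{1/(4L),\ R/(\sigma N^{3/2})\}$, the right side is at most
$$\frac{8LR^2}{N^2}+\frac{3\sqrt d\,M_2R}{\sqrt{NKB}}.$$
For $N=\lceil R\sqrt{32L/\varepsilon}\,\rceil$ and the stated value of $KB$, each term is at most $\varepsilon/4$. Finally, $T\le N+144\,dM_2^2R^2/\varepsilon^2=O(dM_2^2R^2/\varepsilon^2)$, because $\varepsilon\le M_2R$. ∎
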